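\documentclass[fleqn]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\rate}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\title{Approximate Realization of Finite Rank Processes by Hidden Markov
Models: the Sharp Worst-Case Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the approximate realization problem: a stationary
process on a finite alphabet is to be replaced by the hidden Markov
model (HMM) with $N$ states that is nearest to it in I-divergence rate.
A process whose Hankel matrix has finite rank need not be an HMM of any
size, so one wants to know how the error decreases with $N$. We prove
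that, for fixed $r\ge3$, the largest error over all processes of rank
at most $r$ has the exact order $N^{-2/(r-2)}$. For $r\ge4$ binary
processes attain this order. For sources generated by a quantum system
of fixed dimension $q\ge2$ the exact worst-case order is
$N^{-1/(q-1)}$. In both results the extremal process depends on $N$.
We also compare realization with Nonnegative Matrix Factorization
(NMF). For fixed $r\ge4$ the worst order is attained by binary HMMs
with $O(N)$ states whose entire Hankel matrix has an exact NMF of inner
size $O(\log N)$.
\end{abstract}

\newpage

\section{Introduction}

A hidden Markov model (HMM) with $N$ states computes the probabilities
of words from products of nonnegative $N\times N$ matrices. Its Hankel
matrix, whose entries are the probabilities $P(uv)$ of concatenated
words, therefore has rank at most $N$. Finite rank does not imply that
a process is an HMM \cite{fr}. Heller \cite{heller} showed that the
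missing condition is the existence of an invariant polyhedral cone;
see \cite{anderson,vidyasagar} for later developments. Since an exact
realization may be very large, or may not exist, one looks for the HMM
of a prescribed size that is nearest to the process in divergence rate.
Finesso and Spreij \cite{fs} give this approximate realization problem
as the reason for their study of Nonnegative Matrix Factorization (NMF)
in I-divergence, and in \cite{fgs} it is attacked by factorizing finite
blocks of the Hankel matrix. These works leave open how small the
optimal divergence is.

In this paper we answer that question in the worst case. For fixed
$r\ge3$, the largest optimal divergence rate among stationary processes
of rank at most $r$ has the exact order $N^{-2/(r-2)}$, and for $r\ge4$
two letters suffice to attain it. The same method applies to hidden
quantum Markov models \cite{mbw} of fixed dimension $q\ge2$, where the
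order is $N^{-1/(q-1)}$. Thus, in the worst case, a classical model of
accuracy $\eps$ needs $(q-1)\log_2(1/\eps)+O_q(1)$ bits of memory to
replace a $q$-level quantum memory. As is usual for minimax bounds, the
extremal process depends on $N$.

The earlier quantitative results known to us are of three kinds.
Approximation by Markov chains of high order \cite{sklv} gives, for
fixed rank and alphabet, an error $O(1/\log N)$. Fanizza, Lumbreras and
Winter \cite{flw} bound from below the size of {\em exact} realizations
of certain noisy qubit processes. Galv\~ao and Hardy \cite{gh} and
Montina \cite{montina} show that a classical system needs a large
memory to follow a quantum state through transformations that are
imposed from outside. We borrow from them the use of a long sequence of
rotations.

Our upper bound is a short combination of Heller's construction with
the approximation of convex bodies by polytopes \cite{bi,nnr}. The main
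contribution is the lower bound, which says that no HMM improves on the
order given by this construction. There are two obstacles. An HMM
generates the rotations itself, so its state can anticipate them.
Moreover, the conditional independence of past and future at a single
instant, which is what NMF expresses, is too weak: for our examples of
rank $r$ it can be achieved, after a small perturbation, with
$O(\log N)$ states. We adopt the lifted point of view of \cite{fs}, in
which the hidden variable is kept together with the observed ones, and
use conditional independence at many instants at once.

The plan is the following. Section~\ref{sec:problem} contains the
definitions and the two main theorems. The upper bounds are proved in
section~\ref{sec:upper}. In section~\ref{sec:lift} we show that an HMM
which remembers a rotating vector must follow it along a sequence of
small finite sets, and we estimate how often this is possible. Suitable
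rotations are chosen in section~\ref{sec:mix}, and the extremal
processes are built from them in section~\ref{sec:lower}. The final
section~\ref{sec:nmf} treats order reduction of HMMs and its relation
with the NMF of the Hankel matrix.

\section{Preliminaries and problem statement}\label{sec:problem}

We identify a process $Y_1,Y_2,\dots$ on a finite alphabet $\Y$ with
the function $P(w)$ that gives the probability of each initial word
$w$. Its restriction to words of length $n$ is $P_n$. The {\em rank} of
$P$ is the rank of the {\em Hankel matrix} $(P(uv))$, where $u$ and $v$
run through all finite words. We write
\[
D(P_n\|Q_n)=\sum_{|w|=n}P(w)\log\frac{P(w)}{Q(w)},\qquad
\rate(P\|Q)=\liminf_{n\to\infty}\frac1nD(P_n\|Q_n)
\]
for the I-divergence and the divergence rate. All our results also hold
with $\limsup$. With $\|P_n-Q_n\|=\max_B|P_n(B)-Q_n(B)|$, Pinsker's
inequality reads $D(P_n\|Q_n)\ge2\|P_n-Q_n\|^2$.

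An {\em HMM of size} $N$ is a process
\[
Q(y_1\dots y_n)=\pi M(y_1)\cdots M(y_n)\mathbf 1,
\]
where $\pi$ is a probability row vector, $\mathbf 1$ is a column of
ones, and the $M(y)$ are nonnegative $N\times N$ matrices with row
stochastic sum. We call it stationary if $\pi$ is invariant for this
sum. Conditioning an HMM on an initial word only changes $\pi$. The
quantity to be studied is
\[
\delta_N(P)=\inf\{\rate(P\|Q):\ Q\mbox{ a stationary HMM of size at most }N\}.
\]

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $r\ge3$ and
$N\ge1$,
\[
c\,r^{-21}\,N^{-2/(r-2)}\ \le\ \sup_P\delta_N(P)\ \le\ C\,(\log r)\,N^{-2/(r-2)},
\]
where the supremum is over all finite alphabets and all stationary
processes of rank at most $r$. If $r\ge4$, the supremum over binary
stationary processes of rank at most $r$ is at least
$c_rN^{-2/(r-2)}$, where $c_r>0$ depends only on $r$.
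\end{thm}

\noindent Hence the least size that guarantees accuracy $\eps\le1$ for
all processes of rank $r$ satisfies
$\log N=\frac{r-2}{2}\log\frac1\eps+O(r\log r)$. In particular, $2^r$
states do not always reach an accuracy that is polynomially small in $r$.

A {\em quantum source of dimension} $q$ is a process
\[
P(y_1\dots y_n)={\rm tr}\,\Phi_{y_n}\cdots\Phi_{y_1}(\omega),
\]
where the $\Phi_y$ are completely positive maps of the $q\times q$
complex matrices, their sum preserves the trace, and $\omega$ is a
density matrix fixed by that sum. It is stationary and has rank at most
$q^2$.

\begin{thm}\label{thm:quantum}
For every $q\ge2$ there are $c_q,C_q>0$ such that, for all $N\ge1$,
\[
c_q\,N^{-1/(q-1)}\ \le\ \sup_P\delta_N(P)\ \le\ C_q\,N^{-1/(q-1)},
\]
where the supremum is over the quantum sources of dimension $q$ on
finite alphabets. The same holds if only binary sources are allowed.
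\end{thm}

\noindent The proofs are completed in section~\ref{sec:lower}. The lower
bounds hold against nonstationary HMMs as well.

\begin{remark}
{\em Our HMMs emit their letters on transitions. Models whose output
depends on the state alone are a special case, and every HMM of size
$N$ can be put in that form with $N|\Y|$ states. For a fixed alphabet
the convention does not affect the exponents.}
\end{remark}

We shall describe processes geometrically. A {\em state model} of
dimension $d$ consists of a compact convex set $K$ with nonempty
interior in a $d$-dimensional Euclidean space $E$, and of linear maps
$\tau_y$ of $\R\times E$. Each $\tau_y$ maps the cone
$\{t(1,x):t\ge0,\ x\in K\}$ into itself, and $\sum_y\tau_y$ preserves
the first coordinate. For $x\in K$ and $w=y_1\dots y_n$ write
\[
\tau_{y_n}\cdots\tau_{y_1}(1,x)=P^x(w)\,(1,x_w),\qquad x_w\in K.
\]
Then $P^x$ is a process, $P^x(w)$ is affine in $x$, and
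$P^x(uv)=P^x(u)P^{x_u}(v)$. The affine map $x\mapsto\sum_yP^x(y)x_y$
has a fixed point in $K$, and for such a point $P^x$ is stationary. The
next lemma is classical, cf.~\cite{heller}.

\begin{lem}\label{lem:state}
A process has rank at most $r$ iff it equals $P^x$ for a state model of
dimension at most $r-1$.
\end{lem}
{\bf Proof.} In a state model of dimension $d$, the entry $P^x(uv)$ is
a linear function of $P^x(u)(1,x_u)$, so the rank is at most $d+1$.
Conversely, let $P$ have rank $d+1$. The conditional laws
$P(\cdot\,|u)$ with $P(u)>0$ span a space of functions on words of
dimension $d+1$. They take values in $[0,1]$ and equal $1$ at the empty
word. Their closed convex hull $K$ is therefore compact of dimension
$d$, and it contains $P$. Use the value at the empty word as first
coordinate, and put $(\tau_yf)(v)=f(yv)$. \hfill$\square$

\medskip
Our lower bounds will be reduced to words of one length as follows.

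\begin{lem}\label{lem:chain}
Let $\Omega\subset K$ be such that $x_y\in\Omega$ whenever $x\in\Omega$
and $P^x(y)>0$. Suppose that $\|P^x_L-Q_L\|\ge\alpha$ for all
$x\in\Omega$ and all HMMs $Q$ of size at most $N$. Then
$\rate(P^x\|Q)\ge2\alpha^2/L$ for all such $Q$ and all $x$ in the
convex hull of $\Omega$.
\end{lem}
{\bf Proof.} Let $x\in\Omega$. Given any initial word $u$, the two
conditional laws are $P^{x_u}$ and an HMM of size at most $N$. (If
$Q(u)=0<P^x(u)$ the divergence is infinite.) The chain rule and
Pinsker's inequality give $D(P^x_n\|Q_n)\ge2\alpha^2\lfloor n/L\rfloor$.
If $x=\sum_ia_ix_i$ is a finite convex combination of points of
$\Omega$, then $P^x\ge a_iP^{x_i}$, and so
\[
D(P^x_n\|Q_n)\ge\sum_ia_iD(P^{x_i}_n\|Q_n)+\sum_ia_i\log a_i .
\]
The last sum does not depend on $n$. \hfill$\square$

\section{Construction of the approximations}\label{sec:upper}

Consider a state model with $0$ in the interior of $K$, and let
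$0<\eps<1$. In the {\em damped} model $\tau_y$ is replaced by
$\tau^\eps_y$, which is $\tau_y$ followed by
$(t,x)\mapsto(t,(1-\eps)x)$. We denote its processes by $P^{\eps,x}$.
Since $(t,(1-\eps)x)=(1-\eps)(t,x)+\eps(t,0)$, and $(t,0)$ lies in the
cone for $t\ge0$, we have
\begin{equation}\label{eq:damp}
P^{\eps,x}(w)\ge(1-\eps)^{|w|}P^x(w).
\end{equation}
Damping leaves room for an invariant polyhedral cone, a device familiar
from realization theory \cite{heller,anderson}.

\begin{prop}\label{prop:upper}
Suppose that a polytope with at most $N$ vertices lies between
$(1-\eps)K$ and $K$. Then there is $\bar x\in(1-\eps)K$ such that
$Q=P^{\eps,\bar x}$ is a stationary HMM of size at most $N$. For every
$x\in K$ there is $a>0$ with $Q(w)\ge a(1-\eps)^{|w|}P^x(w)$ for all
$w$. In particular $\rate(P^x\|Q)\le-\log(1-\eps)$.
\end{prop}
{\bf Proof.} Let the $v_i$ be the vertices. By assumption we can write
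\[
\tau^\eps_y(1,v_i)=\sum_jM_{ij}(y)(1,v_j),\qquad M_{ij}(y)\ge0 .
\]
The first coordinates show that $\sum_yM(y)$ is row stochastic. Let
$\pi$ be invariant for it, and put $\bar x=\sum_i\pi_iv_i$. Iterating
the displayed identity shows that $P^{\eps,\bar x}$ is the HMM with
parameters $\pi$ and $M(y)$. Invariance gives
$(1,\bar x)=\sum_y\tau^\eps_y(1,\bar x)$, so $\bar x\in(1-\eps)K$. Thus
$\bar x$ is an interior point, and $\bar x=ax+(1-a)x'$ for some
$a\in(0,1)$ and $x'\in K$. Hence $Q\ge aP^{\eps,x}$, and
(\ref{eq:damp}) applies. \hfill$\square$

\medskip
We use the theorem of Nasz\'odi, Nazarov and Ryabogin \cite{nnr}, which
sharpens the constant in \cite{bi}. There is an absolute $C_1\ge2$ such
that, for every convex body $K\subset\R^d$ with centroid $0$ and every
$\eps\in(0,1/2)$, some polytope between $(1-\eps)K$ and $K$ has at most
$C_1^d\eps^{-(d-1)/2}$ vertices. If $r\ge3$ and $d\le r-1$, this number
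is at most
\begin{equation}\label{eq:nnr}
(C_1^4/\eps)^{(r-2)/2}.
\end{equation}
{\bf Proof of the upper bound in theorem~\ref{thm:main}.} Represent $P$
as in lemma~\ref{lem:state}, with the centroid of $K$ at $0$. If $d=0$,
then $P$ is an HMM of size one. Otherwise put $\eps=C_1^4N^{-2/(r-2)}$.
If $\eps<1/2$, proposition~\ref{prop:upper} gives $\delta_N(P)\le2\eps$.
If $\eps\ge1/2$, we use the standard inclusion $-K\subset dK$. It gives
$P^x(y)\le(d+1)P^0(y)$ for all $x\in K$. Comparison with independent
letters of law $P^0_1$ then yields
\begin{equation}\label{eq:trivial}
\delta_N(P)\le\log r,
\end{equation}
and $\log r\le2\eps\log r$. \hfill$\square$

\medskip\noindent
{\bf Proof of the upper bound in theorem~\ref{thm:quantum}.} A quantum
source has a state model with
$K=\{\omega-I/q:\omega\mbox{ a density matrix}\}$. Complex projective
space has real dimension $2q-2$. Hence there are $N$ unit vectors
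$\phi_i\in\mathbb C^q$ such that every unit vector $\psi$ satisfies
$|\phi_i^*\psi|^2\ge1-\eta$ for some $i$, where
$\eta=O_q(N^{-1/(q-1)})$. Let $A$ be traceless and Hermitian, with
largest eigenvalue $a$ and corresponding unit eigenvector $\psi$. Its
smallest eigenvalue is at least $-(q-1)a$, so
$\phi_i^*A\phi_i\ge(1-q\eta)a$. Comparing support functions, we see
that the convex hull of the $\phi_i\phi_i^*-I/q$ contains $(1-q\eta)K$.
Apply proposition~\ref{prop:upper} if $q\eta<1/2$, and
(\ref{eq:trivial}) with $r=q^2$ otherwise. \hfill$\square$

\section{Lifted version of a hidden Markov model}\label{sec:lift}

In this section we keep the hidden states of an HMM together with its
output. We show that remembering a rotating vector forces the output
into a set of words which, for well chosen rotations, is very small.

\subsection{Setup}

An HMM $Q$ is the output law of a process $(X_0,Y_1,X_1,Y_2,\dots)$.
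Here $X_0$ has law $\pi$ and, given the history up to $X_{t-1}=i$, the
event $\{Y_t=y,X_t=j\}$ has probability $M_{ij}(y)$. Given $X_t$, the
variables that precede $X_t$ in this list are independent of those that
follow it.

Attach to each letter $y$ an orthogonal map $g_y$ of $E$. Fix a unit
vector $x$, positive integers $\ell,m,N$ and a number $s\in(0,1)$. Put
$T=m\ell$ and
\begin{equation}\label{eq:free}
u_t=g_{Y_t}\cdots g_{Y_1}x,\qquad
\theta_j=g_{Y_{j\ell}}\cdots g_{Y_{(j-1)\ell+1}},
\end{equation}
so that $u_0=x$ and $u_{j\ell}=\theta_ju_{(j-1)\ell}$. Call a set
$F\subset E$ {\em admissible} if it has at most $N$ elements, all with
norm in $[s/4,1]$. Given admissible sets $F_0,\dots,F_m$, call a word
of length $T$ {\em tracked} if there are $v_j\in F_j$ with
\begin{equation}\label{eq:track}
\sum_{j=1}^m|\theta_jv_{j-1}-v_j|^2\le\frac8s .
\end{equation}
The $v_j$ may depend on the whole word. This is how we allow for hidden
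states that anticipate the output.

\subsection{Two estimates for tracked words}

\begin{lem}\label{lem:track}
Let $Q$ be an HMM of size at most $N$. Suppose that
$\E_Q\langle u_T,Z\rangle\ge s/2$ for some function $Z$ of
$Y_{T+1},\dots,Y_{2T}$ with values in the unit ball of $E$. Then there
are admissible sets $F_0,\dots,F_m$ whose set $B$ of tracked words
satisfies $Q_T(B)\ge s/8$.
\end{lem}
{\bf Proof.} Put $f_j=\E_Q[u_{j\ell}|X_{j\ell}]$. This vector takes at
most $N$ values, all in the unit ball. Let $F_j$ consist of those of
norm at least $s/4$. Conditional independence at time $T$ gives
\[
s/2\le\E_Q\langle u_T,Z\rangle=\E_Q\langle f_m,Z\rangle\le\E_Q|f_m| .
\]
Let $\mathcal F_j$ be generated by $X_{j\ell}$ and all variables that
follow it. These $\sigma$-algebras decrease with $j$. Conditional
independence at time $j\ell$ gives
\[
S_j:=\E_Q[u_T|\mathcal F_j]=\theta_m\cdots\theta_{j+1}f_j .
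\]
Thus $S_m,S_{m-1},\dots,S_0$, in this order, is a martingale in the
unit ball. Moreover $|S_j|=|f_j|$ and
$|S_{j-1}-S_j|=|\theta_jf_{j-1}-f_j|$. Its increments are orthogonal,
so
\begin{equation}\label{eq:energy}
\E_Q\sum_{j=1}^m|\theta_jf_{j-1}-f_j|^2\le1 .
\end{equation}
Stop the martingale when its norm first falls below $s/4$, or at its
last term if this does not happen. Since the norm is a submartingale,
\[
s/2\le\E_Q|S_m|\le s/4+Q\big(|f_j|\ge s/4\mbox{ for all }j\big).
\]
So with probability at least $s/4$ we have $f_j\in F_j$ for all $j$. By
Markov's inequality the sum in (\ref{eq:energy}) exceeds $8/s$ with
probability at most $s/8$. Hence, with probability at least $s/8$, the
choice $v_j=f_j$ shows that the output word is tracked. \hfill$\square$

\medskip
Next let the letters be independent with law $\mu$, and let $\nu$ be
the resulting law of $\theta_1$. For $\rho>0$ define
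\[
k_\nu(u,v)=\int\exp\big(-|gu-v|^2/\rho^2\big)\,\nu(dg).
\]
A set is {\em separated} if its points have mutual distances at least
$\rho$. We introduce the following mixing condition.

\medskip\noindent
(M1) For all separated admissible sets $F,F'$, the matrix
$(k_\nu(u,v))_{u\in F,v\in F'}$ has spectral norm at most $e^{-10}$.

\begin{lem}\label{lem:count}
Assume {\rm(M1)} and $m\ge16/(s\rho^2)$. For any admissible
$F_0,\dots,F_m$, the set $B$ of tracked words satisfies
$\mu^{\otimes T}(B)\le Ne^{-m}$.
\end{lem}
{\bf Proof.} Choose a maximal separated subset $F'_j$ of each $F_j$.
For a tracked word, move each $v_j$ in (\ref{eq:track}) by at most
$\rho$ to a point $v'_j\in F'_j$. Then
\[
\sum_j|\theta_jv'_{j-1}-v'_j|^2\le16/s+8m\rho^2\le9m\rho^2 .
\]
The indicator of $B$ is therefore at most
\[
e^{9m}\sum_{v'_0\in F'_0,\dots,v'_m\in F'_m}\ \prod_{j=1}^m
\exp\big(-|\theta_jv'_{j-1}-v'_j|^2/\rho^2\big).
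\]
The $\theta_j$ are independent, so the expectation of this expression
is $e^{9m}\mathbf 1^\top A_1\cdots A_m\mathbf 1$, where $A_j$ is the
matrix of $k_\nu$ on $F'_{j-1}\times F'_j$. By (M1) it is at most
$e^{9m}Ne^{-10m}$. \hfill$\square$

\section{Mixing rotations}\label{sec:mix}

We treat two settings together. In each, a compact group $G$ acts
orthogonally and irreducibly on $E$, the set $\Omega$ is an orbit of
unit vectors of dimension $p$, and $K$ is its convex hull.

\medskip\noindent
{\em The ball.} Here $E=\R^d$ with $d\ge2$, $G=SO(d)$, $\Omega$ is the
unit sphere, and $p=d-1$.

\medskip\noindent
{\em The quantum setting.} Here $E$ is the space of traceless Hermitian
$q\times q$ matrices with the Frobenius norm, so $d=q^2-1$, and
$G=SU(q)$ acts by conjugation. A density matrix $\omega$ is identified
with $(\omega-I/q)/\sqrt{1-1/q}$. The set $\Omega$ consists of the rank
one projections, and $p=2q-2$.

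\medskip\noindent
Let $\lambda$ be the Haar probability measure of $G$, and fix
$\xi\in\Omega$. An invariant symmetric operator on $E$ is scalar, so
\begin{equation}\label{eq:schur}
\int\langle\xi,gu\rangle^2\,\lambda(dg)=1/d\qquad\mbox{for }|u|=1 .
\end{equation}

\begin{lem}\label{lem:ball}
For all $u\neq0$, $v\in E$ and $t>0$,
\[
\lambda\{g:|gu-v|\le t\}\le(C_0t/|u|)^p,
\]
where $C_0=2$ for the ball, and $C_0\ge1$ depends only on $q$ in the
quantum setting.
\end{lem}
{\bf Proof.} We may assume $|u|=1$. The set in question is contained in
a translate of $\{g:|gu-u|\le2t\}$. A spherical cap of chordal radius
$2t$ has normalized measure at most $(2t)^{d-1}$, which settles the
ball.

In the quantum setting, two consecutive eigenvalues of $u$ differ by at
least $q^{-3/2}$. Let $J$ be the spectral projection on the eigenvalues
above this gap, and let $j$ be its rank. Comparing the entries of the
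commutators $[g,J]$ and $[g,u]$ in an eigenbasis of $u$, we get
$|gJg^*-J|\le q^{3/2}|gug^*-u|$. Under $\lambda$, the projection
$gJg^*$ is uniform on a Grassmannian of real dimension $2j(q-j)\ge p$.
A ball of radius $t$ in that manifold has measure $O_q(t^p)$.
\hfill$\square$

\medskip
To obtain a binary alphabet we need two published results. Let
$L^2_0(G)$ be the space of square integrable functions of mean zero, on
which $G$ acts by left translation. Say that a subgroup $\Gamma$ has a
{\em gap} if there is no sequence of unit vectors
$\varphi_n\in L^2_0(G)$ with $\|g\varphi_n-\varphi_n\|\to0$ for every
$g\in\Gamma$.

First, in a connected compact simple Lie group, a finitely generated
dense subgroup has a gap if its adjoint matrices have algebraic entries
in some basis. This is due to Benoist and de Saxc\'e \cite{bds}, after
Bourgain and Gamburd \cite{bg}. Second, in a connected compact
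semisimple Lie group, the pairs that generate a dense subgroup form a
nonempty open set \cite{field}. Together they show that every dense
subgroup with algebraic entries of $SU(q)$, or of $SO(d)$ with $d=3$ or
$d\ge5$, has a gap.

\begin{lem}\label{lem:gap}
Let $G$ be $SU(q)$ with $q\ge2$, or $SO(d)$ with $d\ge3$. There are
$g_+,g_-\in G$ and numbers $\eta_\ell\to0$ with the following property.
If $\nu$ is the law of a product of $\ell$ independent uniform choices
from $g_+,g_-$, then every continuous unitary representation $U$ of $G$
satisfies
\[
\Big\|\int U\,d\nu-\int U\,d\lambda\Big\|\le\eta_\ell .
\]
\end{lem}
{\bf Proof.} We first choose $g_\pm$ so that the commutator subgroup
$\Gamma'$ of the group $\Gamma$ which they generate has a gap. If
$G\ne SO(4)$, take a pair with algebraic entries for which $\Gamma$ is
dense. Such a pair exists because matrices with algebraic entries are
dense in $G$. Since $G$ equals its commutator subgroup, $\Gamma'$ is
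dense too, and so it has a gap.

For $SO(4)$ it suffices to work in the covering group
$SU(2)\times SU(2)$. Take $g_\pm=(a_\pm,b_\pm)$ with algebraic entries,
where $a_\pm$ have order $7$, $b_\pm$ have order $11$, and within each
pair the rotation axes are orthogonal. By the classification of the
closed subgroups of $SO(3)$, each pair generates a dense subgroup of
$SU(2)$. The orders are coprime, so $\Gamma$ is the direct product of
these subgroups. Thus $\Gamma'$ is a product of two groups with a gap.
A vector that is almost invariant under $\Gamma'$ is close to its
average over either factor $SU(2)$, and hence to a constant. So
$\Gamma'$ has a gap.

Consider now $A=(g_++g_-)/2$ on $L^2_0(G)$. If its spectral radius were
$1$, there would be $z$ with $|z|=1$ and unit vectors with
$A\varphi_n-z\varphi_n\to0$. By the parallelogram law
$g_\pm\varphi_n-z\varphi_n\to0$. Then $g\varphi_n-\varphi_n\to0$ for
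every $g\in\Gamma'$, a contradiction. Hence $\eta_\ell=\|A^\ell\|\to0$.
The assertion for general $U$ follows from the Peter--Weyl theorem.
\hfill$\square$

\medskip
From now on we take
\begin{equation}\label{eq:rho}
\rho=\frac{e^{-11}s}{4C_0\sqrt p}\,N^{-1/p}.
\end{equation}
Besides (M1) we need a second condition.

\medskip\noindent
(M2) For every unit vector $u$, $\int\langle\xi,gu\rangle^2\nu(dg)\ge1/(2d)$.

\begin{prop}\label{prop:mix}
There are a finite alphabet $\Y$, a law $\mu$ on it, signs
$\sigma(y)=\pm1$ with $\sum_y\mu(y)\sigma(y)=0$, elements $g_y\in G$
and an integer $\ell$ for which {\rm(M1)} and {\rm(M2)} hold. They can
be chosen in either of the following ways.

{\rm(a)} With $\ell=1$ and an alphabet that may depend on $N$, $s$ and $G$.

{\rm(b)} If $G\ne SO(2)$, with a binary alphabet and with $\ell$
depending only on $G$.
\end{prop}
{\bf Proof.} For $|u|\ge s/4$, lemma~\ref{lem:ball} and (\ref{eq:rho})
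give
\begin{align*}
k_\lambda(u,v)&=\int_0^\infty\lambda\{g:|gu-v|^2\le\rho^2t\}\,e^{-t}dt\\
&\le(4C_0\rho/s)^p\int_0^\infty t^{p/2}e^{-t}dt
\ \le\ (4C_0\sqrt p\,\rho/s)^p\ \le\ e^{-11}/N .
\end{align*}
So on admissible sets the matrix of $k_\lambda$ has norm at most
$e^{-11}$. For (M1) it suffices to prove the same bound for
$k_\nu-k_\lambda$.

(a) For $|u|,|v|\le1$ the functions $g\mapsto\exp(-|gu-v|^2/\rho^2)$
and $g\mapsto\langle\xi,gu\rangle^2$ are equicontinuous. Choose a
finitely supported $\nu$ that integrates all of them to within
$\min\{e^{-11}/N,1/(2d)\}$ of their Haar integrals. Then (M1) holds,
and (M2) follows from (\ref{eq:schur}). Let a letter consist of an
element of law $\nu$ and an independent fair sign.

(b) Let $\Y=\{+1,-1\}$, let $\mu$ be uniform, put $\sigma(y)=y$, and
take $g_\pm$ from lemma~\ref{lem:gap}. Let $\varphi_u\in L^2(E)$ be the
unit vector proportional to $z\mapsto\exp(-2|z-u|^2/\rho^2)$. Then
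\[
\langle\varphi_u,\varphi_v\rangle=\exp(-|u-v|^2/\rho^2),
\]
and the natural representation $U$ of $G$ on $L^2(E)$ satisfies
$U(g)\varphi_u=\varphi_{gu}$. Consequently
\[
k_\nu(u,v)-k_\lambda(u,v)=
\Big\langle\Big(\int U\,d\nu-\int U\,d\lambda\Big)\varphi_u,\varphi_v\Big\rangle .
\]
A separated set has at most $(2j+1)^d$ points in any ball of radius
$j\rho$. The Gram matrix of the corresponding $\varphi_u$ therefore has
row sums, and hence norm, bounded by a constant $C(d)$. So on separated
sets the matrix of $k_\nu-k_\lambda$ has norm at most $C(d)\eta_\ell$.
Applying lemma~\ref{lem:gap} to $E\otimes E$ shows that the integral in
(M2) is at least $1/d-\eta_\ell$. It remains to choose $\ell$ with
$\eta_\ell\le\min\{e^{-11}/C(d),1/(2d)\}$. \hfill$\square$

\section{Extremal processes}\label{sec:lower}

We now build a process whose letters are nearly independent and yet
reveal a little about a rotating vector. For $0<\beta<1$ and
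$\sigma=\pm1$ we need maps $\chi_\sigma:K\to K$ that preserve $\Omega$,
such that $x\mapsto(1+\sigma\beta\langle\xi,x\rangle)\chi_\sigma(x)$ is
affine and
\begin{equation}\label{eq:weak}
\Big|\frac12\sum_{\sigma=\pm1}(1+\sigma\beta\langle\xi,x\rangle)\chi_\sigma(x)-x\Big|\le\beta^2 .
\end{equation}
These are the usual weak measurements of quantum theory and their
analogue for the ball.

For the ball, write $x=t\xi+x'$ with $x'\perp\xi$, and put
\[
\chi_\sigma(x)=\frac{(t+\sigma\beta)\xi+\sqrt{1-\beta^2}\,x'}{1+\sigma\beta t}.
\]
The average in (\ref{eq:weak}) is $t\xi+\sqrt{1-\beta^2}\,x'$, so
(\ref{eq:weak}) holds. Both $K$ and $\Omega$ are preserved, because
\begin{equation}\label{eq:pure}
1-|\chi_\sigma(x)|^2=\frac{(1-\beta^2)(1-|x|^2)}{(1+\sigma\beta t)^2}.
\end{equation}

In the quantum setting let $J_0$ be the projection that corresponds to
$\xi$, and put $O=(qJ_0-I)/(q-1)$. If $x$ corresponds to $\omega$, then
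$\langle\xi,x\rangle={\rm tr}\,O\omega$. With
$R_\sigma=(I+\sigma\beta O)^{1/2}$, let $\chi_\sigma$ send $\omega$ to
$R_\sigma\omega R_\sigma/(1+\sigma\beta\,{\rm tr}\,O\omega)$. Write
$\omega$ in block form with respect to $J_0$ and $I-J_0$. The average
in (\ref{eq:weak}) fixes the diagonal blocks. It multiplies the other
two by $\cos\frac{a+b}2$, where $a=\arcsin\beta$ and
$b=\arcsin(\beta/(q-1))$. This factor is at least
$\cos a\ge1-\beta^2$, so (\ref{eq:weak}) holds again.

\medskip
Given $N$, we fix the parameters
\[
\kappa=\frac1{12d},\quad s=\kappa^4,\quad
m=\Big\lceil\frac{16}{s\rho^2}+\log\frac{512N}{s^2}\Big\rceil,\quad
T=m\ell,\quad\beta=\frac\kappa{\sqrt T},
\]
with $\rho$ from (\ref{eq:rho}) and $\Y,\mu,\sigma,g_y,\ell$ from
proposition~\ref{prop:mix}. Since $\log N\le pN^{2/p}$, there is an
absolute constant $C_2$ with
\begin{equation}\label{eq:T}
T\le C_2\,C_0^2\,\ell\,p\,s^{-3}N^{2/p}.
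\end{equation}
Our state model on $K$ is
\begin{equation}\label{eq:model}
P^x(y)=\mu(y)\big(1+\sigma(y)\beta\langle\xi,x\rangle\big),\qquad
x_y=g_y\chi_{\sigma(y)}(x).
\end{equation}
In the quantum setting it comes from the completely positive maps
\[
\Phi_y(\omega)=\mu(y)\,g_yR_{\sigma(y)}\omega R_{\sigma(y)}g_y^*,
\]
whose sum preserves the trace.

Under independent letters of law $\mu$, each factor of the likelihood
ratio of $P^x$ has conditional second moment at most $1+\beta^2$. For
$t\le2T$ the likelihood ratio of $P^x_t$ thus has second moment at most
$e^{2\kappa^2}\le1+4\kappa^2$. By the Cauchy--Schwarz inequality, for
every set $B$ of words of length $t$,
\begin{equation}\label{eq:near}
\|P^x_t-\mu^{\otimes t}\|\le\kappa,\qquad
P^x_t(B)\le\sqrt{2\mu^{\otimes t}(B)} .
\end{equation}
The next lemma says that $P^x$ nevertheless remembers the vector $u_T$
of (\ref{eq:free}).

\begin{lem}\label{lem:signal}
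Let $x\in\Omega$. There is a function $Z$ of $Y_{T+1},\dots,Y_{2T}$
with $|Z|\le1$ and $\E_{P^x}\langle u_T,Z\rangle\ge s$.
\end{lem}
{\bf Proof.} All expectations are under $P^x$. Let $x_t\in\Omega$ be
the state after $t$ letters. The map $g_{Y_{t+1}}$ cancels in
$\langle u_{t+1},x_{t+1}\rangle$, so (\ref{eq:weak}) gives
$\E\langle u_{t+1},x_{t+1}\rangle\ge\E\langle u_t,x_t\rangle-\beta^2$.
Both vectors have norm one, and $u_0=x_0$. Hence for $t\le2T$
\[
\E|u_t-x_t|\le\sqrt{2t\beta^2}\le2\kappa .
\]
Let $T\le t\le2T$. By (M2), applied to the last $\ell$ letters, and by
(\ref{eq:near}), we have $\E\langle\xi,u_t\rangle^2\ge1/(2d)-\kappa$.
Therefore
\begin{equation}\label{eq:corr}
\E\,\langle\xi,u_t\rangle\langle\xi,x_t\rangle\ge\frac1{2d}-3\kappa=3\kappa .
\end{equation}
Put $h_t=g_{Y_t}\cdots g_{Y_{T+1}}$, with $h_T$ the identity, and
\[
Z_0=\frac1{\sqrt T}\sum_{t=T}^{2T-1}\sigma(Y_{t+1})\,h_t^{-1}\xi .
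\]
This is a function of $Y_{T+1},\dots,Y_{2T}$. Given the first $t$
letters, $\sigma(Y_{t+1})$ has mean $\beta\langle\xi,x_t\rangle$. Also
$\langle u_T,h_t^{-1}\xi\rangle=\langle u_t,\xi\rangle$. So
(\ref{eq:corr}) gives $\E\langle u_T,Z_0\rangle\ge3\kappa^2$.

Subtracting the conditional means splits $Z_0$ into a sum of martingale
differences, with second moment at most $1$, and a vector of norm at
most $\kappa$. Hence $\E|Z_0|^2\le(1+\kappa)^2\le2$. Let
$R=4/(3\kappa^2)$. Put $Z=Z_0/R$ if $|Z_0|\le R$, and $Z=0$ otherwise.
Then
\[
\E\langle u_T,Z\rangle\ge\frac1R\Big(3\kappa^2-\frac2R\Big)=\frac98\kappa^4\ge s .
\]
\hfill$\square$

\begin{prop}\label{prop:block}
For every $x\in\Omega$ and every HMM $Q$ of size at most $N$,
\[
\|P^x_{2T}-Q_{2T}\|\ge s/16 .
\]
\end{prop}
{\bf Proof.} We may assume that the distance is at most $s/4$. Since
$|\langle u_T,Z\rangle|\le1$, lemma~\ref{lem:signal} then gives
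$\E_Q\langle u_T,Z\rangle\ge s/2$. By lemma~\ref{lem:track} there are
admissible sets whose set $B$ of tracked words has $Q_T(B)\ge s/8$. By
lemma~\ref{lem:count} and the choice of $m$,
$\mu^{\otimes T}(B)\le Ne^{-m}\le s^2/512$. So (\ref{eq:near}) gives
$P^x_T(B)\le s/16$, and $Q_T(B)-P^x_T(B)\ge s/16$. \hfill$\square$

\medskip\noindent
{\bf Proof of the lower bounds in theorems~\ref{thm:main}
and~\ref{thm:quantum}.} Let $P=P^x$, where $x\in K$ is a fixed point of
the mean transition of (\ref{eq:model}). Then $P$ is stationary. By
proposition~\ref{prop:block}, lemma~\ref{lem:chain} and (\ref{eq:T}),
every HMM $Q$ of size at most $N$ satisfies
\[
\rate(P\|Q)\ge\frac{s^2}{256\,T}\ge
\frac{(12d)^{-20}}{256\,C_2\,C_0^2\,\ell\,p}\,N^{-2/p}.
\]
For theorem~\ref{thm:main} take the ball with $d=r-1$. Then $P$ has
rank at most $r$, $p=r-2$ and $C_0=2$. Case (a) of
proposition~\ref{prop:mix} gives the bound with $c\,r^{-21}$. Case (b)
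gives the binary assertion for $r\ge4$. For theorem~\ref{thm:quantum}
use case (b) in the quantum setting, where $2/p=1/(q-1)$.
\hfill$\square$

\begin{remark}
{\em The strength $\beta$ of the measurement decreases with $N$. The
theorems determine the best guarantee that holds uniformly over a
class, and they do not exclude a faster decay of $\delta_N(P)$ for an
individual $P$. For $r=3$ our proof needs a growing alphabet. We have
not tried to optimize the factor $r^{-21}$.}
\end{remark}

\section{Relation with Nonnegative Matrix Factorization}\label{sec:nmf}

The Hankel matrix of an HMM of size $N$ has an exact NMF of inner size
$N$, obtained by conditioning on the present state. This is the basis
for the use of NMF in approximate realization and order reduction
\cite{fs,fgs}. One may hope for an approximate converse, by which a
factorization of small inner size would give a very accurate HMM of
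moderate size. The last theorem shows that, in the worst case, even an
exact factorization of logarithmic inner size does not improve the
order of the error. Neither does the knowledge that the process is an
HMM only a constant factor larger than the one sought.

\begin{thm}\label{thm:nmf}
For every $r\ge4$ there are $c_r,C_r>0$ such that, for every $N\ge2$,
some binary process $P$ of rank at most $r$ has the following
properties.

{\rm(i)} It is a stationary HMM of size at most $C_rN$.

{\rm(ii)} Its Hankel matrix has an exact NMF of inner size at most
$C_r\log N$.

{\rm(iii)} Every HMM $Q$ of size at most $N$ satisfies
$\rate(P\|Q)\ge c_rN^{-2/(r-2)}$.
\end{thm}
{\bf Proof.} Take the binary model (\ref{eq:model}) on the ball of
dimension $d=r-1$, and put
\[
T'=\lceil2\beta^{-2}\log(32/s)\rceil,\qquad L=T'+2T,\qquad\eps=\frac s{128L}.
\]
By (\ref{eq:T}), $L$ and $1/\eps$ are $O_r(N^{2/(r-2)})$. Let
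$P=P^{\eps,\bar x}$ be the damped process given by
proposition~\ref{prop:upper} and (\ref{eq:nnr}). It has rank at most
$r$ and satisfies (i).

To prove (iii) we extend proposition~\ref{prop:block} to all $x\in K$.
In the undamped model, (\ref{eq:pure}) shows that the mean of
$\sqrt{1-|x_t|^2}$ is multiplied by $\sqrt{1-\beta^2}$ at each step.
Hence
\[
\E_{P^x}(1-|x_{T'}|)\le(1-\beta^2)^{T'/2}\le s/32 .
\]
Every $z\in K$ is of the form $|z|z'$ with $z'\in\Omega$. Then
$P^z=|z|P^{z'}+(1-|z|)P^0$, so $\|P^z_{2T}-P^{z'}_{2T}\|\le1-|z|$.
Compare the laws of the next $2T$ letters under $P^x$ and $Q$, given
the first $T'$. (After a word of $Q$-probability zero, use $Q$ itself.)
By proposition~\ref{prop:block}, their distance has $P^x$-mean at least
$s/16-s/32$. The mean distance of conditional laws is at most twice the
distance of the joint laws, so $\|P^x_L-Q_L\|\ge s/64$. By
(\ref{eq:damp}), $\|P^{\eps,x}_L-P^x_L\|\le\eps L=s/128$. Thus
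\[
\|P^{\eps,x}_L-Q_L\|\ge s/128
\]
for all $x\in K$ and all HMMs $Q$ of size at most $N$.
Lemma~\ref{lem:chain}, applied to the damped model with all of $K$ as
invariant set, gives (iii).

For (ii) we use the theorem of Ben-Tal and Nemirovski \cite{btn}: there
is a polyhedron, defined by $k=O(d\log(2/\eps))$ affine inequalities
$a_1\ge0,\dots,a_k\ge0$ in a space of higher dimension, whose
projection on $\R^d$ lies between $(1-\eps)K$ and $K$. The
factorization now follows by the argument of Yannakakis
\cite{yannakakis}. In the damped model the state $\bar x_u$ lies in
$(1-\eps)K$ for every word $u$, so it is the projection of a point
$z_u$ of the polyhedron. For each word $v$, the affine function
$x\mapsto P^{\eps,x}(v)$ is nonnegative on $K$. By Farkas' lemma its
composition with the projection equals $\sum_{l=0}^kH(l,v)a_l$, where
$a_0=1$ and $H(l,v)\ge0$. With $W(u,l)=P(u)a_l(z_u)\ge0$ we get
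\[
P(uv)=P(u)P^{\eps,\bar x_u}(v)=\sum_{l=0}^kW(u,l)H(l,v).
\]
The inner size is $k+1=O_r(\log N)$. \hfill$\square$

\end{document}
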